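# When Is a Constrained Bi-Level Problem Single-Level? A Multiplier-Free Reformulation and a Non-Borel Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth single-level reformulations of bi-level optimization (BLO) with coupled convex lower-level constraints assume that Lagrange multipliers exist. We determine when this assumption can be dropped. For faithfully convex constraints, which include all analytic convex ones, iterating the proximal Lagrangian value function gives an exact, smooth, Hessian-free reformulation of polynomial size. Under joint convexity and compactness, its auxiliary variables stay bounded even when the multipliers blow up or disappear. For $C^\infty$ constraints the situation reverses. With linear objectives and two variables at each level, the optimal value is not a Borel function of the data. No reformulation, penalty or regularization scheme can therefore recover it, even with exact global solvers and arbitrarily many nested limits, and none can locate a local minimizer. For constraints on an expected loss, the two results form a dichotomy: the logistic loss is on the good side, while the Huber and squared hinge losses are on the bad side.

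## 1 Introduction

We study the constrained BLO problem

$$
\mathrm{val}:=\inf\{F(x,y):x\in X,\ y\in S(x)\},\qquad S(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\{f(x,y):g(x,y)\le0\}.\tag{1}
$$

The set $X\subseteq\mathbb R^n$ is closed and convex. The functions $F$, $f$ and $g=(g_1,\dots,g_p)$ are continuously differentiable, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for $x\in X$. Constraints on $y$ alone are included in $g$. We write $C:=\{(x,y):x\in X,\ g(x,y)\le0\}$ and $zg:=\sum_i z_ig_i$.

Yao, Yu, Zeng and Zhang [1] turned (1) into a smooth single-level problem whose gradients involve no Hessians. Their construction allows coupled constraints and non-singleton lower-level (LL) solution sets. It is exact provided that the LL problem has a multiplier at every feasible point of (1).

Coupling makes this proviso restrictive, because the leader can shrink the follower's feasible set. For example, take $g=x^2+y^2-1$, $f=y$ and $F=-x-y$. The unique solution is $(1,0)$, where no multiplier exists. Dempe and Dutta [2] identified the same obstacle for the KKT reformulation. Such examples defeat particular reformulations, but leave the general question open: *Does every constrained BLO problem with a convex lower level have a smooth single-level reformulation?*

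Algorithms need less than exactness, since they can send penalties and truncation radii to infinity. This raises a second question: *Can (1) at least be recovered as a limit of single-level problems?*

**Table 1.** Reformulations of (1). The last row assumes faithful convexity, and its last entry also assumes joint convexity and compact $C$.

| Reformulation | Smooth | Hessian-free | Exact without multipliers | Auxiliary variables |
|---|---|---|---|---|
| KKT [2] | ✓ | ✗ | ✗ | may be unbounded |
| Value function, Moreau envelope [3, 4] | ✗ | ✓ | ✓ | none |
| Proximal Lagrangian, gap function [1, 5] | ✓ | ✓ | ✗ | may be unbounded |
| This work | ✓ | ✓ | ✓ | bounded |

### 1.1 Main Contributions

- For faithfully convex constraints, we give a smooth Hessian-free reformulation that is exact without any constraint qualification (Theorem 2.1). Under joint convexity and compactness, a finite truncation of it is already exact (Theorem 2.2).
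- We answer both questions negatively in general, using instances that satisfy all the standing assumptions of [1]. For expected-loss constraints we identify exactly which losses cause the failure (Theorem 3.1).
- We characterize the hyper-objectives that coupled constraints can produce on the boundary of a ball. The Dirichlet function is one of them (Theorem 3.2).
- We show that the barrier needs coupling, missing multipliers and non-singleton solutions together. It does not arise for pessimistic problems (Proposition 3.3).

### 1.2 Related Work

**Reformulations for BLOs.** The smooth reformulations in [1, 2, 5, 6] use LL multipliers as variables. Recent work studies the limiting stationarity of the gap-function approach [7] and of doubly regularized hyper-objectives [8]. The value function reformulations [3, 4] need no multipliers, but their constraint is nonsmooth and can be discontinuous.

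**Optimality without constraint qualifications.** Faithful convexity is due to Rockafellar [9]. Our certificate belongs to the facial reduction tradition [10, 11], and encoding a whole reduction in one finite system is the idea behind Ramana's exact semidefinite dual [12]. The existence of solutions in Theorem 2.2 also follows from continuity results in [13]. To our knowledge, the smooth Hessian-free encoding and the bound on certificates that is uniform in $x$ are new.

**Hardness of BLOs.** Chen, Xu and Zhang [14] prove oracle lower bounds for merely convex lower levels. Bolte, Le, Pauwels and Vaiter [15] show that smooth unconstrained BLO is as hard as lower semicontinuous minimization. Neither result excludes convergence of globally solved penalty problems, whereas ours does. Counting nested limits follows the solvability complexity index [16]. Our construction borrows two classical devices: coding analytic sets by trees [17], and placing irregular behavior on the extreme points of a ball [18, §10].

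## 2 Iterated Proximal Lagrangian Value Function Approach

A convex function on $\mathbb R^m$ is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line containing that segment. Analytic convex functions and strictly convex functions have this property.

### 2.1 Reformulation via Iterated Value Functions

Fix $\gamma>0$. For a convex function $\phi$ on $\mathbb R^m$, let $e_\gamma\phi(y):=\min_\theta\{\phi(\theta)+\|\theta-y\|^2/(2\gamma)\}$. The proximal Lagrangian value function of [1], with objective $\phi$, is

$$
v_\gamma[\phi](x,y,z):=\min_{\theta}\max_{\lambda\ge0}\Big\{\phi(\theta)+\lambda g(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma}-\frac{\|\lambda-z\|^2}{2\gamma}\Big\}.
$$

Let $d:=\min\{m,p\}$. Our auxiliary vector $\zeta$ consists of $(a_k,z^k)\in\mathbb R\times\mathbb R^p$ for $0\le k\le d$, and $(b^k,u^k,\delta^k)\in\mathbb R^p\times\mathbb R^m\times\mathbb R^m$ for $1\le k\le d$. It ranges over the polyhedron

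$$
W:=\{\zeta:\ a_k\ge0,\ a_d=1,\ z^k\ge0,\ 0\le b^k\le z^0+\dots+z^{k-1}\}.
$$

With $u^0:=0$, define

$$
\phi_k(\theta):=a_kf(x,\theta)+\langle u^k,\theta\rangle,\qquad
\psi_k(\delta):=b^kg(x,y+\delta)+b^kg(x,y-\delta)-\langle u^k,\delta\rangle,
$$

$$
\mathcal G(x,y,\zeta):=\sum_{k=0}^d\big(\phi_k(y)-v_\gamma[\phi_k](x,y,z^k)\big)+\sum_{k=1}^d\big(\psi_k(\delta^k)-e_\gamma\psi_k(\delta^k)\big).\tag{2}
$$

The proposed reformulation is

$$
\min_{(x,y)\in C,\ \zeta\in W}F(x,y)\quad\text{s.t.}\quad\mathcal G(x,y,\zeta)\le0.\tag{3}
$$

Setting $d=0$ would give the reformulation of [1]. The additional levels certify that $u^d$ is orthogonal to every direction in which the follower could improve. Adding $\langle u^d,\cdot\rangle$ to $f$ is then harmless, and a suitable $u^d$ restores the missing multiplier.

**Theorem 2.1.** *Suppose that $g_i(x,\cdot)$ is faithfully convex for all $i$ and all $x\in X$. Then $\mathcal G\ge0$ on $C\times W$. A point $(x,y)\in C$ satisfies $y\in S(x)$ if and only if $\mathcal G(x,y,\zeta)=0$ for some $\zeta\in W$.*

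The truncation in [1] is justified only when its box contains an optimal multiplier. Here a finite truncation always works. Put $W_r:=\{\zeta\in W:\|\zeta\|_\infty\le r\}$.

**Theorem 2.2.** *Suppose in addition that each $g_i$ is jointly convex on $X\times\mathbb R^m$ and that $C$ is nonempty and compact. There is $r_0<\infty$ such that the following hold for all $r\ge r_0$.*

1. *Theorem 2.1 remains true with $W_r$ in place of $W$. In particular, (1) has a solution.*
2. *A feasible point $(x,y)$ is a local minimizer of (1) if and only if every feasible $(x,y,\zeta)$ is a local minimizer of (3) restricted to $W_r$.*
3. *As $c\to\infty$, $\min_{C\times W_r}(F+c\,\mathcal G)$ tends to $\mathrm{val}$, and cluster points of minimizers give solutions of (1).*

The proofs are in Sections A.2 and A.3.

### 2.2 Gradient of the Iterated Value Function

**Proposition 2.3.** *The function $\mathcal G$ is continuously differentiable on $X\times\mathbb R^m\times W$. Its gradient is obtained by solving $2d+1$ strongly convex problems and evaluating $f$, $g$ and their first derivatives.*

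Suppose that the data have locally Lipschitz gradients. The penalty problem in Theorem 2.2 is then a smooth nonconvex–strongly-concave minimax problem on compact convex sets. For fixed $c$ and $r$, the single-loop Hessian-free method of [19] finds an $\varepsilon$-stationary point of it in $O(\varepsilon^{-2})$ iterations. As in [1], this is stationarity of the penalty problem only.

## 3 Limits of Single-Level Reformulation

### 3.1 General Assumptions

Let $\ell:\mathbb R\to\mathbb R$ be a convex loss with locally Lipschitz derivative. An *$\ell$-constraint* is a function of $w=(x,y)$ of the form

$$
g_i(w)=q_i(w)+\int\ell(\langle\xi,w\rangle-\beta)\,d\mu_i(\xi,\beta),
$$

where $q_i$ is a convex polynomial of degree at most two and $\mu_i$ is a finite nonnegative measure with compact support. Let $\mathrm{BLO}(\ell)$ be the class of problems (1) that have only $\ell$-constraints and a nonempty compact $C$.

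We give the data $(F,f,g)$ the topology of locally uniform convergence of functions and gradients. A *scheme* is any Borel map of the data and an independent random seed.

This notion is very permissive. Borel maps include evaluations of the data and their derivatives, and they are closed under composition, branching and pointwise limits. They also include exact global optimization of single-level problems. To see this, let $H$ and $G$ be continuous on a closed set $U\subseteq\mathbb R^N$ and Borel in the data. Then

$$
\inf\{H(s):s\in U,\ G(s)\le0\}=\inf_{r\in\mathbb N}\ \sup_{c\in\mathbb N}\ \inf_{s\in U_r}\big(H(s)+c\|G(s)_+\|\big),\tag{4}
$$

where $U_r$ is a countable dense subset of $\{s\in U:\|s\|\le r\}$. Thus penalty, barrier, smoothing and regularization methods are schemes, however many limits they nest.

### 3.2 Main Results

Call a problem *elementary* if it has the following form:

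- $n=m=2$, $X$ is the unit disc, and $F$ and $f$ are linear;
- the LL constraints are a box on $y$ and one $\ell$-constraint;
- for every interior point $x$ of $X$, the LL problem satisfies Slater's condition and has a unique solution.

Elementary problems satisfy Assumptions 3.1–3.3 of [1].

**Theorem 3.1 (Dichotomy).**

**(a)** *If $\ell$ is strictly convex or affine, then Theorems 2.1 and 2.2 apply to every problem in $\mathrm{BLO}(\ell)$, and a scheme returns $\mathrm{val}$.*

**(b)** *For every other $\ell$, the following hold.*

1. *There is an elementary problem whose feasible set is not the projection of any closed subset of any $\mathbb R^N$.*
2. *No scheme estimates $\mathrm{val}$ with error less than $1/2$, with probability greater than $1/2$, on every elementary problem. This remains true under the promise that $\mathrm{val}\in\{0,1\}$ and is attained.*
3. *No scheme returns a point within distance $0.9$ of a local minimizer, with probability greater than $1/2$, on every elementary problem that has one. This remains true under the promise that all local minimizers are global.*

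Part (b) covers the Huber and squared hinge losses. It also covers $C^\infty$ losses with a flat piece, so analytic constraints cannot be replaced by $C^\infty$ constraints in Theorem 2.1.

The next result describes what coupling can produce. Let $\varphi(x):=\inf_{y\in S(x)}F(x,y)$ be the hyper-objective. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 3.2.** *If $C$ is compact, then $\{\varphi>t\}$ is $F_\sigma$ for every $t$. Conversely, let $\ell$ be as in Theorem 3.1(b), and let $X$ be the unit ball, with sphere $\mathbb S$. Every function $\varphi_0:\mathbb S\to[0,1]$ whose sets $\{\varphi_0>t\}$ are all $F_\sigma$ equals $\varphi|_{\mathbb S}$ for some problem in $\mathrm{BLO}(\ell)$ with $m=2$ and linear objectives.*

Removing any one ingredient of the hard instances removes the barrier.

**Proposition 3.3.** *Fix a compact $X$ and a compact box $Y$, and consider problems with $\emptyset\ne C\subseteq X\times Y$. A scheme returns the pessimistic value $\inf_{x:S(x)\ne\emptyset}\max_{y\in S(x)}F(x,y)$. A scheme also returns $\mathrm{val}$ on each of the following subclasses: $g$ does not depend on $x$; LL multipliers exist at all feasible points; LL solutions are unique.*

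For ordinary algorithms, a single instance suffices.

**Corollary 3.4.** *For the squared hinge loss there is an elementary problem with computable data whose optimal value is $0$ and is attained, but in which no feasible point with $F<1$ is the limit of a computable sequence. The same holds for any finite number of nested limits.*

The proofs are in Sections A.4–A.6.

## 4 Examples

**A wrong optimal value.** Take $X=[0,1]$, $F=y_2$, $f=y_1-xy_2$, and the constraints $y_1^2\le x$ and $0\le y_2\le1$. For $x>0$ the follower chooses $(-\sqrt x,1)$. At $x=0$ we have $S(0)=\{0\}\times[0,1]$, and no multiplier exists. Thus $\mathrm{val}=0$, while the reformulation of [1] has value $1$.

Problem (3) certifies the solution $x=0$, $y=0$ with its last two levels. It takes $z^1=b^2=(1,0,0)$, $u^2=(-1,0)$, $\delta^2=(-1/4,0)$ and $a_2=1$, with all other entries zero.

**All levels can be needed.** Take $f=y_m$, $g_1=y_1^2$, and $g_i=y_i^2-y_{i-1}$ for $2\le i\le m$. The only feasible point is $y=0$. By Lemma A.1, a certificate satisfies $a_ke_m+u^k=\sum_{i\ge2}z_i^ke_{i-1}$. Induction shows that $u^k$ is supported on $\{1,\dots,k\}$ and $z^k$ on $\{1,\dots,k+1\}$. Hence $a_k=0$ for all $k<m$.

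## 5 Conclusions

For expected-loss constraints, a flat piece in a non-affine loss decides whether the class has smooth single-level reformulations. Without one, the proximal Lagrangian approach can be made exact with no multiplier assumption. With one, no limiting procedure works for the whole class.

Two limitations should be stated. The positive results do not give a polynomial-time method, and our bound on $r_0$ is exponential in $d$. The negative results concern exact LL optimality and degenerate instances. Adding $\varepsilon\|y\|^2$ to the nonlinear constraint makes it faithfully convex, although by Theorem 3.1 the resulting values cannot always converge to $\mathrm{val}$ as $\varepsilon\to0$.

## A Appendix

Section A.1 treats the zeros and gradient of $\mathcal G$. Sections A.2 and A.3 prove exactness. Section A.4 builds the hard constraints, and Sections A.5 and A.6 prove the results of Section 3.

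### A.1 Auxiliary Lemma and Proof of Proposition 2.3

**Lemma A.1.** *Let $(x,y,\zeta)\in C\times W$. Every term of (2) is nonnegative, and $\mathcal G(x,y,\zeta)=0$ if and only if both of the following hold.*

- $(\mathrm M_k)$ *For $0\le k\le d$: $z^kg(x,y)=0$, and $y$ minimizes $\phi_k+z^kg(x,\cdot)$.*
- $(\mathrm N_k)$ *For $1\le k\le d$: $\delta^k$ minimizes $\psi_k$.*

*Proof.* For a differentiable convex $h$, we have $h(y)-e_\gamma h(y)\ge0$, with equality exactly when $\nabla h(y)=0$. This handles the second sum.

For the first sum, put

$$
P(\theta):=\max_{\lambda\ge0}\Big\{\lambda g(x,\theta)-\frac{\|\lambda-z\|^2}{2\gamma}\Big\}=\frac{\|(z+\gamma g(x,\theta))_+\|^2-\|z\|^2}{2\gamma}.
$$

This function is convex, with gradient $(z+\gamma g)_+\nabla_yg$. Moreover,

$$
\phi(y)-v_\gamma[\phi](x,y,z)=\big[(\phi+P)(y)-e_\gamma(\phi+P)(y)\big]-P(y).
$$

Since $g(x,y)\le0$, both terms inside the maximum defining $P(y)$ are nonpositive. Hence $P(y)\le0$, with equality exactly when $zg(x,y)=0$. In that case $(z+\gamma g(x,y))_+=z$, so the bracket vanishes exactly when $\nabla\phi(y)+z\nabla_yg(x,y)=0$. ∎

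*Proof of Proposition 2.3.* Write $\pi=(x,y,\zeta)$. Each envelope in (2) has the form $V(\pi)=\min_\theta H(\pi,\theta)$, where $H$ is $C^1$ and $(1/\gamma)$-strongly convex in $\theta$. The minimizers $\theta,\theta'$ at $\pi,\pi'$ satisfy $\|\theta'-\theta\|\le\gamma\|\nabla_\theta H(\pi',\theta)\|$, so the minimizer is continuous in $\pi$. The inequalities

$$
H(\pi',\theta')-H(\pi,\theta')\le V(\pi')-V(\pi)\le H(\pi',\theta)-H(\pi,\theta)
$$

now give $\nabla V(\pi)=\nabla_\pi H(\pi,\theta)$, relative to the domain. ∎

### A.2 Certificates Imply Optimality

Fix $x$ and omit it from the notation. Let $L_i$ be the set of directions along which $g_i$ is affine. By [18, Theorem 8.8], a closed convex function that is affine on one line is affine, with the same slope, on every parallel line meeting its domain. Hence $L_i$ is a subspace, and for $e\in L_i$ the slope $\langle\nabla g_i(y),e\rangle$ does not depend on $y$. By faithful convexity, $e\in L_i$ as soon as $g_i$ is affine on one segment with direction $e$.

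Assume that $\mathcal G(x,y,\zeta)=0$. Suppose, for a contradiction, that $y+e$ is LL feasible and $f(y+e)<f(y)$. By $(\mathrm M_k)$, the convex function

$$
h_k:=a_k\big(f-f(y)\big)+\langle u^k,\cdot-y\rangle+z^kg
$$

is nonnegative and vanishes at $y$. We show by induction that $\langle u^k,e\rangle=0$. This is clear for $k=0$.

Suppose that it holds for all $j<k$. For each such $j$ we have $h_j(y+e)\le0$, so $h_j$ vanishes on $[y,y+e]$. A sum of convex functions is affine only if each summand is. Therefore $e\in L_i$ whenever $z_i^j>0$.

Since $b^k\le z^0+\dots+z^{k-1}$, it follows that $e\in L_i$ whenever $b_i^k>0$. Thus $\psi_k(te)=\psi_k(0)-t\langle u^k,e\rangle$ for all real $t$. By $(\mathrm N_k)$ this is bounded below, so $\langle u^k,e\rangle=0$.

At the last level, $0\le h_d(y+e)\le f(y+e)-f(y)<0$, a contradiction. Hence $y\in S(x)$. ∎

### A.3 Bounded Certificates: Proof of Theorems 2.1 and 2.2

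Let $y\in S(x)$. For Theorem 2.1, put $Q:=\{(x,y)\}$. For Theorem 2.2, put $Q:=C$. In either case $Q$ is compact, and the spaces $L_i$ and the slopes along them are the same at all points of $Q$. In the second case this follows from [18, Theorem 8.8] applied on $X\times\mathbb R^m$. All constants below are uniform over $Q$.

For $I\subseteq\{1,\dots,p\}$, let $E_I:=\bigcap_{i\in I}L_i$, with $E_\emptyset=\mathbb R^m$. There is $\eta>0$ such that

$$
\sum_{i\in I}\big(g_i(x,y+\delta)+g_i(x,y-\delta)-2g_i(x,y)\big)\ge\eta\tag{5}
$$

for all $I$, all $(x,y)\in Q$ and all unit vectors $\delta\perp E_I$. Indeed, each summand is nonnegative, and a zero sum would force $\delta\in E_I$. Compactness gives the uniform bound.

**Step 1: one level.** Fix $I$ and write $E=E_I$. Let $\Pi$ be the orthogonal projection onto $E$, and let $J:=\{i:E\subseteq L_i\}$. Because $y$ is optimal, the system

$$
f(\theta)<f(y),\qquad g_i(\theta)<0\ \ (i\notin J),\qquad g_i(\theta)\le0\ \ (i\in J)
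$$

has no solution in $y+E$. Its weak inequalities are affine on $y+E$ and hold at $y$. The theorem of the alternative [18, Theorem 21.2] therefore gives nonnegative weights, not all zero on the strict inequalities, whose weighted sum is nonnegative on $y+E$. After normalization, we have $(\hat a,\hat z)\ge0$ with

$$
\max\{\hat a,\ \hat z_i\ (i\notin J)\}=1,\qquad \hat a\big(f-f(y)\big)+\hat zg\ge0\ \text{ on }y+E.
$$

Evaluating at $y$ gives $\hat zg(y)=0$. So $y$ minimizes this function on $y+E$, and $\Pi(\hat a\nabla f(y)+\hat z\nabla g(y))=0$.

It follows that $\sum_{i\in J}\hat z_i\Pi\nabla g_i(y)$ is uniformly bounded. By Carathéodory's theorem, we may rewrite this sum with nonnegative coefficients on a linearly independent subfamily of the vectors that occur in it. This preserves complementarity and the projected equation. The vectors $\Pi\nabla g_i(y)$ with $i\in J$ are constant on $Q$, and there are finitely many subfamilies. The new coefficients are therefore uniformly bounded.

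Set $\hat u:=-\hat a\nabla f(y)-\hat z\nabla g(y)\in E^\perp$. Then $(\hat a,\hat z,\hat u)$ satisfies condition $(\mathrm M)$, and $\hat a,\|\hat z\|_\infty,\|\hat u\|\le R$ for a uniform constant $R\ge1$.

**Step 2: the chain.** Start from $I_0=\emptyset$. Apply Step 1 to $I_k$ to obtain $(\hat a_k,\hat z^k,\hat u^k)$. If $\hat a_k=1$, stop. Otherwise choose $i_k\notin J$ with $\hat z^k_{i_k}=1$, and put $I_{k+1}:=I_k\cup\{i_k\}$.

Each continuation enlarges $I_k$ and lowers $\dim E_{I_k}$. The process therefore stops at some $K\le d$. Note that $\hat u^0=0$, since $E_{I_0}=\mathbb R^m$.

**Step 3: scaling.** Let $\Lambda:=1+R/\eta$ and $s_k:=\Lambda^{K-k}$. Define

$$
(a_k,z^k,u^k):=s_k(\hat a_k,\hat z^k,\hat u^k),\qquad b^k:=s_{k-1}\mathbf 1_{I_k}.
$$

Then $(\mathrm M_k)$ holds and $a_K=1$. For $j<k$ we have $z^j_{i_j}=s_j\ge s_{k-1}$, so $b^k\le\sum_{j<k}z^j$.

The function $\psi_k$ is invariant under translations by $E_{I_k}$. On the unit sphere of $E_{I_k}^\perp$, inequality (5) gives

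$$
\psi_k(\delta)-\psi_k(0)\ge s_{k-1}\eta-s_kR=s_k\eta>0.
$$

By convexity, $\psi_k$ has a minimizer $\delta^k$ with $\|\delta^k\|<1$. This is $(\mathrm N_k)$.

If $K<d$, shift all indices up by $d-K$ and set the remaining entries to zero. We obtain a certificate in $W_{r_0}$ with $r_0:=R\Lambda^d$. Together with Section A.2, this proves Theorem 2.1.

**Step 4: consequences.** In the setting of Theorem 2.2, the feasible set of (1) is the projection of the compact set $\{\mathcal G=0\}\cap(C\times W_r)$. It is nonempty because $C$ is nonempty and compact. This proves assertion 1.

Every lift of a local minimizer is a local minimizer. Conversely, suppose that strictly better feasible points converge to $(x,y)$. Their certificates have a cluster point $\zeta\in W_r$, and then $(x,y,\zeta)$ is feasible but not locally optimal. This proves assertion 2.

Minimizers of the penalty problem satisfy $F+c\mathcal G\le\mathrm{val}$, so $\mathcal G\le(\mathrm{val}-\min_CF)/c$. Their cluster points thus have $\mathcal G=0$ and $F\le\mathrm{val}$, and are optimal. Compactness gives assertion 3. ∎

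### A.4 Realizing Irregular Feasible Sets

Let $\ell$ be neither affine nor strictly convex. Then $\ell$ is affine on a maximal nondegenerate interval that has a finite endpoint. Subtract that affine function and make an affine change of variable. This produces a convex function $\kappa$ that vanishes on $[-5,0]$ and is strictly increasing on $[0,\infty)$. Every $\kappa$-constraint is an $\ell$-constraint.

Let $X$ be the unit ball of $\mathbb R^n$, with sphere $\mathbb S$. Impose the box $y\in Y:=[-2,0]\times[0,1]$, and take $f:=y_1$.

A *profile* is an upper semicontinuous function $\omega:\mathbb S\times[0,1]\to[0,1]$ that is concave and nondecreasing in its second argument. It defines the compact set

$$
D:=\{(x,y)\in\mathbb S\times Y:\ y_1\ge-\omega(x,y_2)\}.
$$

Let $\sigma_D$ be the support function of $D$. Let $\Sigma$ be the hemisphere of unit vectors $\xi=(\xi_x,\xi_1,\xi_2)$ with $\xi_2\le0$. Put

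$$
h(w):=A\int_\Sigma\kappa\big(\langle\xi,w\rangle-\sigma_D(\xi)\big)\,d\xi,\qquad g_\omega(x,y):=\|x\|^2-1+h(x,y).\tag{6}
$$

This is an $\ell$-constraint. For $w\in X\times Y$, the argument of $\kappa$ has absolute value, and Lipschitz constant in $\xi$, at most $\sqrt6+\sqrt3<5$.

If $y_1=-2$, that argument is at least $1/2$ for all $\xi$ within distance $1/10$ of $(0,-1,0)$. We can therefore fix an integer $A$, independent of $\omega$, such that $h>1$ whenever $y_1=-2$. All such points are infeasible.

**Lemma A.2.** *For the constraint $g_\omega\le0$, the following hold.*

1. *If $x\in\mathbb S$, then $S(x)=\{-\omega(x,1)\}\times\{y_2:\omega(x,y_2)=\omega(x,1)\}$.*
2. *If $\|x\|<1$, then Slater's condition holds and $S(x)=\{(v(x),1)\}$, where $v$ is strictly convex.*
3. *If profiles converge uniformly, then the corresponding $g_\omega$ and $\nabla g_\omega$ converge locally uniformly.*

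*Proof.* On $X\times Y$ we have $h\ge0$, with equality exactly when $\langle\xi,w\rangle\le\sigma_D(\xi)$ for all $\xi\in\Sigma$. By separation, this means that

$$
w\in\operatorname{conv}D+\mathbb R_+(0,0,1).
$$

(1) For $x\in\mathbb S$, feasibility means $h=0$. Since $x$ is an extreme point of $X$, the fiber of $\operatorname{conv}D$ over $x$ is the convex hull of the fiber of $D$. That fiber is already convex, and it is closed under increasing $y_2$ within $Y$. The LL feasible set is therefore $\{y\in Y:y_1\ge-\omega(x,y_2)\}$. Minimizing $y_1$ gives the claim.

(2) We have $(x,0,1)\in\operatorname{conv}D$, so $g_\omega(x,0,1)<0$. Nearby interior points of $Y$ are Slater points.

At an LL solution we have $y_1>-2$. The constraint $g_\omega\le0$ must then be active, so $h=1-\|x\|^2>0$. Suppose that $y_2<1$. Increasing $y_2$ does not increase the integrand in (6) for any $\xi$. It strictly decreases it on the nonempty open set where $\xi_2<0$ and the integrand is positive. This creates slack, which allows a smaller $y_1$, a contradiction. Hence $y_2=1$.

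The midpoint of two solutions with different $x$ has $g_\omega<0$, so its $y_1$ can be lowered. Thus $v$ is strictly convex.

(3) The Hausdorff distance between two sets $D$ is at most the uniform distance between their profiles. So the support functions converge uniformly on $\Sigma$, and the claim follows from the continuity of $\kappa$ and $\kappa'$. ∎

For $n=2$ and linear $F$, these problems are elementary.

### A.5 Proof of Theorems 3.2 and 3.1

**Proof of Theorem 3.2.** Let $v(x)$ be the LL optimal value. Let $v_t(x)$ be the LL optimal value under the additional constraint $F\le t$. Both are lower semicontinuous, with value $+\infty$ on empty feasible sets, because $C$ is compact. Hence

$$
\{\varphi>t\}=\{v=+\infty\}\cup\bigcup_{q\in\mathbb Q}\big(\{v\le q\}\cap\{v_t>q\}\big)
$$

is $F_\sigma$. Here the first set is open, since the projection of $C$ is compact.

Conversely, for each rational $t\in[0,1)$, write $\{\varphi_0>t\}$ as a countable union of closed sets. Enumerate all the resulting pairs of thresholds and sets as $(t_j,K_j)_{j\ge1}$. Then $\varphi_0(x)=\sup\{t_j:x\in K_j\}$, with $\sup\emptyset=0$. The function

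$$
\omega(x,y_2):=\sum_{j\ge1}2^{-j}\,\mathbf 1_{K_j}(x)\min\{y_2,t_j\}
$$

is a profile. It satisfies $\omega(x,y_2)=\omega(x,1)$ exactly when $y_2\ge\varphi_0(x)$. With $F=y_2$, Lemma A.2 gives $\varphi=\varphi_0$ on $\mathbb S$ and $\varphi=1$ in the interior of $X$. ∎

**Proof of Theorem 3.1(a).** If $\ell$ is affine, the constraints are convex quadratics. Suppose that $\ell$ is strictly convex and that $g_i$ is affine on a segment with direction $e$. Then $q_i$ is affine along $e$, and $\langle\xi,e\rangle=0$ for $\mu_i$-almost every $(\xi,\beta)$. So $g_i$ is affine on the whole line, and Theorems 2.1 and 2.2 apply.

The envelopes in (2) are infima over rational $\theta$, so $\mathcal G$ is Borel in the data. Applying (4) to (3) gives a scheme.

**Proof of (b1).** Apply the construction of Theorem 3.2 with $n=2$. Let $\varphi_0=1$ at angles that are rational multiples of $2\pi$, and $\varphi_0=0$ elsewhere.

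A projection of a closed subset of $\mathbb R^N$ is a countable union of compact sets. If the feasible set had this form, then so would $\{x:\varphi(x)=0\}$, which is the set of irrational angles. Compact subsets of that set are nowhere dense, and its complement in the circle is countable. This contradicts Baire's theorem.

**Coding trees.** Let $\mathbb N=\{1,2,\dots\}$. A *tree* is a set of finite sequences from $\mathbb N$ that contains the empty sequence and is closed under prefixes. It is *ill-founded* if it has an infinite branch. Trees form a compact metrizable space in the product topology. We use two facts from [17, Theorems 27.1 and 35.1].

- **(T1)** Every analytic subset of $\mathbb N^{\mathbb N}$ is the preimage of the set of ill-founded trees under a continuous map. In particular, the set of ill-founded trees is not Borel.
- **(T2)** There are two disjoint coanalytic subsets of $\mathbb N^{\mathbb N}$ that no Borel set separates.

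Identify $s\in(0,1]$ with $(\cos2\pi s,\sin2\pi s)\in\mathbb S$. The non-terminating binary expansion

$$
s(\alpha):=\sum_{k\ge1}2^{-(\alpha_1+\dots+\alpha_k)}
$$

is a bijection from $\mathbb N^{\mathbb N}$ onto $(0,1]$. It maps the extensions of a nonempty finite sequence $\tau$ onto an interval $I_\tau=(c_\tau,c_\tau+2^{-|\tau|}]$, where $|\tau|$ is the sum of the entries of $\tau$. For a tree $T$, define

$$
\rho_T(s):=\sup_{\tau\notin T}\,(s-c_\tau)\mathbf 1_{I_\tau}(s),\qquad\text{with }\sup\emptyset=0.
$$

Each ramp in this supremum is upper semicontinuous on the circle and has height $2^{-|\tau|}$. Only finitely many $\tau$ satisfy $|\tau|\le j$. Hence $\rho_T$ is upper semicontinuous, and $T\mapsto\rho_T$ is continuous in the uniform norm.

If $\alpha$ is a branch of $T$, then $\rho_T(s(\alpha))=0$. Otherwise, let $\tau$ be the shortest prefix of $\alpha$ outside $T$. Every sequence outside $T$ whose interval meets $I_\tau$ extends $\tau$, and so its ramp is no higher. Thus

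$$
\rho_T(s)=s-c_\tau>0\qquad\text{for all }s\in I_\tau.\tag{7}
$$

Let $g_T$ be the constraint (6) for the profile $\omega(x,y_2)=\rho_T(x)y_2$. By Lemma A.2, the map $T\mapsto g_T$ is continuous, and

$$
S(x)=\begin{cases}
\{(v(x),1)\},&\|x\|<1,\\
\{(-\rho_T(x),1)\},&x\in\mathbb S\text{ does not code a branch of }T,\\
\{0\}\times[0,1],&x\in\mathbb S\text{ codes a branch of }T.
\end{cases}\tag{8}
$$

For any scheme, the probability that its output on $g_T$ lies in a fixed Borel set is therefore a Borel function of $T$.

**Proof of (b2).** Take $F=y_2$. By (8), the optimal value is attained. It equals $0$ if $T$ is ill-founded and $1$ otherwise. For a successful scheme, the Borel set

$$
\{T:\ \Pr[\text{output}<1/2]>1/2\}
$$

would be exactly the set of ill-founded trees. This contradicts (T1).

**Proof of (b3).** Take $F=y_2-y_1$, which is nonnegative on $Y$. We examine the three cases of (8).

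- In the first case $F=1-v(x)\ge1$. Since $v$ is continuous and strictly convex on the open disc, no such point is a local minimizer.
- In the second case $F=1+\rho_T(x)>1$. By (7), decreasing $s$ slightly gives a nearby feasible point with smaller $F$.
- In the third case $F=y_2$, which can be decreased unless $y_2=0$.

The local minimizers are thus exactly the points $(s(\alpha),0,0)$ with $\alpha$ a branch of $T$. All of them are global, with value $0$.

Let $B_0,B_1$ be the sets from (T2). By (T1), there are continuous maps $T_0,T_1$ such that $T_i(\nu)$ is ill-founded exactly when $\nu\notin B_i$. Form $T(\nu)$ by attaching $T_0(\nu)$ at the node $(4)$ and $T_1(\nu)$ at the node $(1,3)$, and adding the prefixes of these two nodes. Since $B_0\cap B_1=\emptyset$, every $T(\nu)$ is ill-founded. So every resulting problem has a local minimizer.

The arcs $\Gamma_0=I_{(4)}=(1/16,2/16]$ and $\Gamma_1=I_{(1,3)}=(9/16,10/16]$ are at distance $2\sin(7\pi/16)>1.9$. If $\nu\in B_0$, all local minimizers lie over $\Gamma_1$. If $\nu\in B_1$, they all lie over $\Gamma_0$. For a successful scheme with output $(\hat x,\hat y)$, the Borel set

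$$
\{\nu:\ \Pr[\operatorname{dist}(\hat x,\Gamma_1)\le0.9]>1/2\}
$$

would contain $B_0$ and be disjoint from $B_1$. This contradicts (T2). ∎

### A.6 Proof of Proposition 3.3 and Corollary 3.4

**Proof of Proposition 3.3.** We claim that the pessimistic value equals

$$
\inf_{c,r\in\mathbb N}\ \min_{(x,\theta)\in C}\ \max_{y\in Y}\big\{F(x,y)-c\big(f(x,y)-f(x,\theta)\big)-r\|g(x,y)_+\|\big\}.
$$

The infima commute, so fix $x$ and take them in the order $r$, $\theta$, $c$. By compactness, the infimum over $r$ restricts $y$ to the LL feasible set. The infimum over $\theta$ replaces $f(x,\theta)$ by $v(x)$. The infimum over $c$ then restricts $y$ to $S(x)$, which proves the claim. The inner maximum is continuous in $(x,\theta)$ and in the data, so (4) gives a scheme.

If LL solutions are unique, the pessimistic value equals $\mathrm{val}$. If $g$ does not depend on $x$, then $v$ is continuous in $x$ and Borel in the data, so (4) applies to the constraint $f-v\le0$. If multipliers exist, (4) applies to the reformulation of [1]. ∎

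**Proof of Corollary 3.4.** By a theorem of Kleene [20, Chapter 16], there is a computable ill-founded tree $T$ with no hyperarithmetical branch. Take $\kappa(t)=\max\{t,0\}^2$, the constraint $g_T$, and $F=y_2-y_1$.

Keeping only the finitely many ramps with $|\tau|\le j$ determines $\sigma_D$ to within $2^{-j}$. Hence $g_T$ and $\nabla g_T$ are computable. As in the proof of (b3), the optimal value $0$ is attained, and every feasible point with $F<1$ has $x=s(\alpha)$ for a branch $\alpha$.

A finitely iterated limit of a computable array is arithmetical. If $x$ were such a limit, then $\alpha$, which is read off from the binary expansion of its angle, would be arithmetical too. This contradicts the choice of $T$. ∎
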